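# Almost Optimal Decentralized Optimization under Average Similarity and Random Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

When local functions have average second-order dissimilarity $\delta$, accelerated proximal methods need about $\sqrt{\delta/(\mu(1-\rho))}$ communication rounds on a network with spectral gap $1-\rho$. This rate is regarded as optimal, but the matching lower bound lets an adversary decide which node holds which function. We determine the complexity when the functions are placed at random, as happens whenever the local datasets are i.i.d. For every connected graph and all values of $\mu$, $\delta$ and the smoothness constant $L$, we give an explicit rate and a method that attains it up to a subpolynomial factor. We also prove a lower bound for zero-respecting algorithms that matches this rate up to logarithmic factors, even under the best placement. The factor $1/\sqrt{1-\rho}$ drops from $n$ to $n^{3/4}$ on a ring, from $n^{1/2}$ to $n^{1/4}$ on a planar torus, and to a constant on tori of dimension at least four. The diameter remains as an additive term. The main obstacle is that subsets of nodes do not inherit average similarity. We overcome it with a recursion that erases the influence of nearby nodes on the iterates without solving any subproblem accurately.

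## 1 Introduction

In decentralized optimization, $n$ nodes minimize the average of their local functions by exchanging vectors along the edges of a graph. Communication is usually the dominant cost, and its complexity grows with both the condition number and the sparsity of the graph (Scaman et al., 2017).

Similarity of the local functions reduces the first dependence. Sun et al. (2022) and Tian et al. (2022) replaced $L$ by the largest Hessian dissimilarity $\delta_{\max}$. Takezawa et al. (2025) replaced it by the average dissimilarity $\delta$, which can be $\sqrt n$ times smaller. Their Accelerated-SPDO takes $\tilde{\mathcal O}(\sqrt{\delta/(\mu(1-\rho))}\log(1/\epsilon))$ rounds and matches the lower bound of Tian et al. (2022) up to a logarithm.

That lower bound puts one kind of function at one end of the network and another kind at the other end. The usual justification for similarity, however, is that all nodes draw their data from a common source. In that case the position of a node says nothing about its function, and a small neighborhood is already a random sample of the whole network.

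This leads to the following question: *How much communication does average similarity require when the functions are not placed adversarially?* Let $D$ be the diameter. Let $r_o(m)$ be the distance from a node $o$ to its $m$-th nearest node, counting $o$ as the first. We show that the answer is

$$
\mathcal T:=D+\mathcal M,\qquad \mathcal M:=\min_{o}\max_{1\le m\le n} r_o(m)\sqrt{\frac{\delta_m}{\mu}},\qquad \delta_m:=\min\Big\{\frac{\delta}{\sqrt m},\frac Lm\Big\}. \tag{1}
$$

Informally, $m$ random functions model the objective up to curvature $\delta_m$. One must look beyond them $\sqrt{\delta_m/\mu}$ times, and each look costs $r_o(m)$ rounds.

**Table 1.** Communication rounds for $\mu\le\delta\le L$. The factor $\log(1/\epsilon)$ and subpolynomial factors are omitted, and $k$ is fixed.

| Network | Accelerated-SPDO (any placement) | **MPDO and lower bound [new]** (random placement) |
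|---|---|---|
| Any connected graph | $\sqrt{\delta/(\mu(1-\rho))}$ | $\mathcal T$ |
| Ring | $n\sqrt{\delta/\mu}$ | $n+\min\{n^{3/4}\sqrt{\delta/\mu},\ \sqrt{nL/\mu}\}$ |
| 2-dimensional torus | $n^{1/2}\sqrt{\delta/\mu}$ | $n^{1/2}+\min\{n^{1/4}\sqrt{\delta/\mu},\ \sqrt{L/\mu}\}$ |
| 3-dimensional torus | $n^{1/3}\sqrt{\delta/\mu}$ | $n^{1/3}+\min\{n^{1/12},(L/\delta)^{1/6}\}\sqrt{\delta/\mu}$ |
| $k$-dimensional torus, $k\ge4$ | $n^{1/k}\sqrt{\delta/\mu}$ | $n^{1/k}+\sqrt{\delta/\mu}$ |

Our contributions are as follows.

- We propose the **Multiscale Proximal Decentralized Optimization (MPDO)** method. It attains $\mathcal T\log(1/\epsilon)$ rounds, up to a subpolynomial factor, on every connected graph (Theorem 2). Its assumptions on the functions are those of Takezawa et al. (2025). The functions need not be quadratic or twice differentiable.
- We prove a lower bound of the same order on every connected graph (Theorem 3). A single instance is hard under all $n!$ placements.
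- We show how to make the output of a randomized subproblem solver independent of its own samples, using only moderately accurate gradient estimates (Theorem 1). This is what allows a small neighborhood to be used repeatedly.

**Notation:** The norm $\|\cdot\|$ is Euclidean, and $[n]=\{1,\dots,n\}$. For a random vector or scalar $X$, let $\|X\|_{\mathbb E}:=(\mathbb E\|X\|^2)^{1/2}$. We use $\delta_m$ for all real $m>0$. It is decreasing in $m$, satisfies $\delta_{am}\ge\delta_m/a$ for $a\ge1$, and has the inverse function
$$\beta(\lambda):=\min\{\delta^2/\lambda^2,\ L/\lambda\}.$$

## 2 Related Work

**Optimization under Similarity:** Local proximal subproblems go back to DANE (Shamir et al., 2014). With a server, the optimal number of rounds is of order $\sqrt{\delta_{\max}/\mu}$ (Arjevani & Shamir, 2015; Kovalev et al., 2022), and Jiang et al. (2024) obtained $\sqrt{\delta/\mu}$. Client sampling reduces the number of messages to about $n+n^{3/4}\sqrt{\delta/\mu}$ (Khaled & Jin, 2023; Lin et al., 2023), and Wang (2026) studies a cap on participation. These sampling methods reach any client at unit cost, which is impossible on a sparse graph.

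**Topology and Data Placement:** Vogels et al. (2022) and Takezawa et al. (2026) analyze Decentralized SGD through more than one eigenvalue of the mixing matrix. Dandi et al. (2022) and Le Bars et al. (2023) adapt the topology to first-order heterogeneity. Shamir (2016) and Lee et al. (2017) exploit a random partition of samples when a server is available. These works do not give the minimax rate under similarity on a given graph.

**Reusing Randomness:** Randomly rounding an output so that a seed can be used again is an idea of Saks & Zhou (1999). It also underlies replicable learning (Impagliazzo et al., 2022). The work closest to our technique is Jin et al. (2025), who reuse samples across accurately solved subproblems of a variance-reduced method. Our nested structure follows recursive preconditioning (Spielman & Teng, 2014), with the accelerated proximal-point method (Güler, 1992; Lin et al., 2015) at each level.

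## 3 Problem Setup

We minimize $f:=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$ on a connected undirected graph with $n\ge2$ nodes. Node $v$ holds $f_{\pi(v)}$, where the *placement* $\pi$ is a bijection from the nodes to $[n]$. All nodes start from the same point $x^{(0)}$, and $x^\star$ denotes the minimizer of $f$.

**Assumption 1 (Strong Convexity).** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Average Similarity).** With $h_i:=f-f_i$, for all $x,y\in\mathbb R^d$,
$$\frac1n\sum_{i=1}^n\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2 .$$

We take $\mu\le\delta\le L$ throughout. Assumption 3 always holds with $\delta=L$, and raising a smaller $\delta$ to $\mu$ at most doubles $\mathcal T$.

**Assumption 4 (Random Placement).** The functions and $x^{(0)}$ are fixed, and $\pi$ is uniformly random.

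If the local datasets are i.i.d. or exchangeable, Assumption 4 holds conditionally on their unordered collection. This includes symmetric Dirichlet partitions. The placement is drawn once, and no function ever moves.

**Evaluation Metric:** In one round, one vector in $\mathbb R^d$ may cross each edge in each direction. The nodes know the graph and $\mu,\delta,L$, and they share random numbers that are independent of $\pi$. We count the rounds needed to find an *$\epsilon$-solution*, that is, a point $x$ with $\|x-x^\star\|\le\epsilon\|x^{(0)}-x^\star\|$.

## 4 Reusable Subproblem Solver

For $\lambda\ge\mu$, define $G_\lambda(x):=\nabla f(x)+(\lambda-\mu)x$. A *query* $(y,g)$ asks for the zero of
$$\operatorname{res}_\lambda(x;y,g):=G_\lambda(x)-G_\lambda(y)+g .$$
Every proximal subproblem of $f$ has this form, where $g$ is its gradient at the starting point $y$.

**Definition 1.** A *$(\lambda,\theta)$-solver* is a map $\mathcal B(y,g;\omega)$ with a random seed $\omega$ such that, for every fixed query,
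$$\|\operatorname{res}_\lambda(\mathcal B(y,g;\omega);y,g)\|_{\mathbb E}\le\theta\|g\| .$$

A *batch* $S$ is a list of independent uniform indices in $[n]$. We write $G_{\lambda,S}$ for $G_\lambda$ with $f$ replaced by the batch average, and $G_{\lambda,i}$ when the batch is a single index $i$. Section 5 explains how the network supplies such indices.

Only a few nodes are cheap to reach, so they must be used many times. After their first use, the iterates depend on their functions, and they no longer behave like a random sample.

A natural remedy is to minimize the average over a larger neighborhood to high accuracy, since the result then depends only on that average. This requires similarity within the neighborhood, which Assumption 3 does not provide. For example, the functions $f_i(x)=\frac\mu2\|x\|^2+\frac{\sqrt n\,\delta}2x_i^2$ satisfy Assumption 3. Yet every subfamily of size $m\ge2$ has average dissimilarity at least $\delta\sqrt{n/(2m)}$.

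Algorithm 1 avoids this problem by evaluating each batch only once, at points that do not depend on it.

> **Algorithm 1** $\mathrm{Refine}_q(y,g)$, built on a solver $\mathcal B$ with parameter $\lambda$
> 1. If $q=0$, return $\mathcal B(y,g)$, run with its own independent seed.
> 2. $x'=\mathrm{Refine}_{q-1}(y,g)$.
> 3. Draw a new batch $S$ and set $g'=g+G_{\lambda,S}(x')-G_{\lambda,S}(y)$.
> 4. Return $\mathrm{Refine}_{q-1}(x',g')$.

We then round the result coordinatewise. For $u$ uniform in $[0,1)$, let
$$\mathrm{Round}_\eta(x):=y+h\Big\lfloor \frac{x-y}{h}+u\mathbf 1\Big\rfloor,\qquad h:=\frac{\eta\|g\|}{(L+\lambda)\sqrt d}.$$
If $g=0$, we return $y$. Define
$$\mathcal C(y,g;\omega,\sigma):=\mathrm{Round}_\eta(\mathrm{Refine}_q(y,g)).$$
The *inner seed* $\omega$ consists of the $2^q$ seeds of $\mathcal B$. The *outer seed* $\sigma$ consists of the $2^q-1$ batches and $u$.

### 4.1 Convergence Analysis

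The proof of the following theorem is in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\mathcal B$ be a $(\lambda,\theta)$-solver with $\theta\le1/3$. Let $q\ge1$ and $0<\eta\le\min\{\frac{\theta}{8q},\frac1{16q^2}\}$, and use batches of size at least $\beta(\lambda)/\eta^2$. Then there is a $(\lambda,3\eta)$-solver $\bar{\mathcal C}$, whose seed is $\sigma$ alone, such that every fixed query satisfies*
$$\mathbb P\big[\mathcal C(y,g;\omega,\sigma)\ne\bar{\mathcal C}(y,g;\sigma)\big]\le\frac d\eta\Big(1+\frac L\lambda\Big)(3\theta)^q .$$

### 4.2 Discussion

**Independence without Accuracy:** The accuracy guarantee stays at $3\eta$ as $q$ grows, because the batches are small. What decreases geometrically is the dependence of the output on $\omega$. Line 3 measures the whole displacement from $y$ again. An error in $x'$ therefore changes the target of the second call only through the sampling error of that measurement, which shrinks its effect by a factor $\eta$.

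**Reuse:** With high probability the output is a function of the query and $\sigma$. One inner seed can therefore serve a long sequence of adaptive queries, provided that each query has a new outer seed (Lemma 3).

## 5 Multiscale Proximal Decentralized Optimization Method

MPDO builds solvers for a decreasing sequence of parameters $\lambda_0>\dots>\lambda_\ell$. Algorithm 2 handles $\lambda_0\gg\delta$. It combines the local subproblem of DANE with the recursive gradient estimate of SARAH (Nguyen et al., 2017). Algorithm 3 passes from parameter $K\lambda$ to parameter $\lambda$.

> **Algorithm 2** $\mathrm{Local}(y,g)$, with parameters $\lambda,J$
> 1. Set $x_0=y$ and $g_0=g$.
> 2. For $k=0,\dots,J-1$, draw new indices $i,i'$ and do the following.
>    - Let $\tilde x$ be the zero of $G_{\lambda,i}(\cdot)-G_{\lambda,i}(x_k)+g_k$. The holder of $f_i$ runs Nesterov's method to find $x_{k+1}$ with $\|x_{k+1}-\tilde x\|\le\frac18\|x_k-\tilde x\|$.
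>    - Set $g_{k+1}=g_k+G_{\lambda,i'}(x_{k+1})-G_{\lambda,i'}(x_k)$.
> 3. Return $x_J$.

> **Algorithm 3** $\mathrm{Accelerate}(y,g)$, with parameters $\lambda,K,N$ and a subroutine $\mathcal C$ for parameter $K\lambda$
> 1. Set $x_0=x_{-1}=y$ and fix one inner seed $\omega$.
> 2. For $k=0,\dots,N-1$, draw a new batch $S_k$ and a new outer seed $\sigma_k$, and set
>    - $z_k=x_k+\frac{\sqrt K-1}{\sqrt K+1}(x_k-x_{k-1})$,
>    - $g_k=g+G_{\lambda,S_k}(x_k)-G_{\lambda,S_k}(y)+(K-1)\lambda(x_k-z_k)$,
>    - $x_{k+1}=\mathcal C(x_k,g_k;\omega,\sigma_k)$.
> 3. Return $x_N$ if $\|x_N-y\|\le2\|g\|/\lambda$, and return $y$ otherwise.

**Parameters:** Let $\chi:=2nL/\delta$ and $\Lambda:=\log_2(d\chi)$. Set
$$K=2^{13\Lambda^{2/3}},\qquad\theta=\frac1{3K},\qquad\eta=K^{-4},\qquad q=8+\lceil\Lambda^{1/3}\rceil,$$
$$N=1+\lceil2\sqrt K\ln(1/\eta)\rceil,\qquad J=\lceil\log_2(2\chi/\theta)\rceil .$$
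Let $\lambda_j:=K^{\ell-j}\max\{4\mu,\delta_n\}$, where $\ell$ is the smallest integer for which $\lambda_0\ge15K\delta$. Let $b_j:=\lceil\beta(\lambda_j)/\eta^2\rceil$. For a failure probability $\gamma$, the outermost loop uses
$$K_*=\frac{\lambda_\ell}{\mu},\qquad\eta_*=\frac1{600K_*^2},\qquad N_*=1+\lceil2\sqrt{K_*}\ln(1/\eta_*)\rceil,$$
$$R=\Big\lceil\log_2\frac L{\mu\epsilon}\Big\rceil,\qquad P=\Big\lceil\log_2\frac{RN_*d\chi}{\eta_*\gamma}\Big\rceil .$$

> **Algorithm 4** MPDO
> 1. Let $\mathcal B_0$ be Local with parameters $\lambda_0,J$.
> 2. For $j=0,\dots,\ell-1$, make two definitions.
>    - $\mathcal C_j$ is the map of Section 4, built on $\mathcal B_j$ with batch size $b_j$.
>    - $\mathcal B_{j+1}$ is Accelerate with parameters $\lambda_{j+1},K,N$, subroutine $\mathcal C_j$ and batch size $b_{j+1}$.
> 3. Define $\mathcal C_\ell(y,g)$ as follows. Starting from $x=y$, apply $x\leftarrow\mathcal B_\ell(x,\operatorname{res}_{\lambda_\ell}(x;y,g))$ a total of $P$ times with independent seeds, and return $\mathrm{Round}_{\eta_*}(x)$. These $P$ seeds form the inner seed, and $u$ is the outer seed.
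> 4. For $r=0,\dots,R-1$, set $x^{(r+1)}=\mathrm{Accelerate}(x^{(r)},\nabla f(x^{(r)}))$. Use parameters $\mu,K_*,N_*$, subroutine $\mathcal C_\ell$, and exact gradients in place of batches. All $R$ runs share one inner seed.

**Implementation on the Network:** The method is run by a root $o$ that attains the minimum in Eq. (1). An index has *level* $j$ if it is drawn by $\mathcal B_j$ or $\mathcal C_j$ itself rather than by a subroutine. All indices belong to the inner seed of $\mathcal C_\ell$, so their number is known in advance.

We list these indices by increasing level and draw an independent uniform label in $[n]$ for each. The $k$-th distinct label in the list is assigned to the $k$-th node in a breadth-first order from $o$. An index then stands for the function held by the node assigned to its label. By Lemma 4, the resulting functions are exactly i.i.d. uniform. The root reaches them through the breadth-first tree and sums their replies on the way back.

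### 5.1 Convergence Analysis

The proofs are in Appendices C and D.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and let $\epsilon,\gamma\in(0,1/2]$. There is an absolute constant $C$ such that the following holds with*
$$\Xi:=2^{C\Lambda^{2/3}}\Lambda_1^4,\qquad\Lambda=\log_2\frac{2ndL}{\delta},\qquad\Lambda_1:=\log_2\frac{ndL\log_2(1/\epsilon)}{\mu\gamma}.$$
*With probability at least $1-\gamma$, the output $x^{(R)}$ of MPDO is an $\epsilon$-solution. The method always stops within*
$$\Xi\,\mathcal T\log(1/\epsilon)$$
*communication rounds. Each node evaluates at most $\Xi\sqrt{L/\mu}\log(1/\epsilon)$ gradients. The number of vectors sent over all edges is at most*
$$\Xi\Big(n+\min\big\{n^{3/4}\sqrt{\delta/\mu},\sqrt{nL/\mu}\big\}\Big)\log(1/\epsilon).$$

The rate can also be bounded through the spectrum of any gossip matrix.

**Corollary 1.** *Let $W$ be a symmetric stochastic matrix whose off-diagonal entries vanish outside the edges. Let its eigenvalues be $1=w_1>w_2\ge\dots\ge w_n$. Then*
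$$\mathcal T=\mathcal O(\log n)\Bigg[\frac1{\sqrt{1-w_2}}+\Big(\frac1n\sum_{k=2}^n\frac1{(1-w_k)^2}\Big)^{1/4}\sqrt{\frac\delta\mu}\Bigg].$$

### 5.2 Discussion

**Communication Complexity:** For Accelerated-SPDO, $\rho=\max_{k\ge2}|w_k|$, so $\sqrt{\delta/\mu}$ is multiplied by at least the largest of the numbers $(1-w_k)^{-1/2}$. Corollary 1 replaces the largest by a fourth-power mean. On a $k$-dimensional torus we have $r_o(m)=\Theta(m^{1/k})$ for $m\ge2$. Substituting this into Eq. (1) gives Table 1, since the two branches of $\delta_m$ meet at $m=(L/\delta)^2$.

**Computational Complexity:** Up to $\Xi$, MPDO keeps the gradient complexity of Accelerated-SPDO. Up to the same factor, it sends no more vectors on an arbitrary graph than the method of Lin et al. (2023) sends on a star.

**Limitations:** The factor $\Xi$ is subpolynomial in $ndL/\delta$ and polylogarithmic in the other parameters, but its constants are large. MPDO establishes the attainable exponents, and we make no claim about its practical speed. It also uses a spanning tree in place of repeated gossip.

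## 6 Lower Bound

We use a support-based version of the algorithm classes of Arjevani & Shamir (2015) and Scaman et al. (2017).

**Definition 2.** An algorithm started at $x^{(0)}=0$ is *zero-respecting* if all vectors at a node $v$ are supported in a set $A_v\subseteq[d]$ that evolves as follows. Initially $A_v$ is empty. Between rounds, $v$ may repeatedly add the support of $\nabla f_{\pi(v)}(x)$, for any $x$ supported in $A_v$. In a round, $v$ adds the sets of its neighbors.

This class allows randomization, exact proximal steps, unlimited local computation and unlimited bandwidth. It contains MPDO, because rounding preserves coordinates at which both $x$ and $y$ vanish. The proof of the next theorem is in Appendix E.

**Theorem 3.** *Fix any connected graph with $n\ge2$ nodes. Let $\mu\le\delta\le L$ with $L\ge2\mu$, and let $\epsilon\le(18n)^{-8}$. There are quadratic functions satisfying Assumptions 1–3, in dimension $d\le n^2\sqrt{\delta/\mu}\ln(1/\epsilon)$, with the following property. Under every placement, every zero-respecting algorithm needs*
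$$\Omega\Bigg(\frac{\mathcal T\log(1/\epsilon)}{\log^2\big(n(\delta/\mu)\log(1/\epsilon)\big)}\Bigg)$$
*rounds before any node holds an $\epsilon$-solution.*

**Discussion:** Theorems 2 and 3 determine the complexity on every graph up to subpolynomial factors. They also show that, in the worst case over functions, choosing the placement with full knowledge of the data gains almost nothing over choosing it at random.

Some assumption on the placement is necessary. On a large torus, let the links in Lemma 8 alternate between two slabs of $\Theta(n)$ nodes at distance $\Omega(D)$. This forces $\Omega(D\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds.

## 7 Conclusion

The product of $\sqrt{\delta/\mu}$ and $1/\sqrt{1-\rho}$ reflects an adversarial placement of the data. Under random placement the complexity is given by Eq. (1), which is polynomially smaller on standard sparse networks. It remains open whether $\Xi$ can be made polylogarithmic and independent of $d$, and whether a simple gossip method attains the rate of Corollary 1.

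## A Technical Lemmas

We use the triangle inequality for $\|\cdot\|_{\mathbb E}$ throughout. A bound proved for fixed inputs also applies, by conditioning, to random inputs that are independent of the seed. Assumptions 1 and 2 give
$$\lambda\|x-y\|\le\|G_\lambda(x)-G_\lambda(y)\|\le(L+\lambda)\|x-y\|, \tag{2}$$
and the same holds for $G_{\lambda,i}$. These maps are gradients of strongly convex functions, so they are bijections of $\mathbb R^d$.

**Lemma 1.** *For a batch $S$ of size $b$, let $\xi_S(x,y):=G_{\lambda,S}(x)-G_{\lambda,S}(y)-G_\lambda(x)+G_\lambda(y)$. Then $\xi_S(x,y)-\xi_S(x',y')=\xi_S(x,x')-\xi_S(y,y')$. For fixed $x,y$,*
$$\|\xi_S(x,y)\|_{\mathbb E}\le\frac{\delta}{\sqrt b}\|x-y\|,\qquad\|\xi_S(x,y)\|_{\mathbb E}\le\sqrt{\frac{\beta(\lambda)}b}\,\|G_\lambda(x)-G_\lambda(y)\| .$$

*Proof.* The identity follows from the definition. The vector $\xi_S(x,y)$ is an average of $b$ independent centered vectors. Each has variance at most $\delta^2\|x-y\|^2$, which gives the first bound. By co-coercivity, the variance is also at most
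$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\langle G_\lambda(x)-G_\lambda(y),x-y\rangle .$$
Applying Eq. (2) to both variance bounds gives the second bound. ∎

**Lemma 2.** *Fix a query with $g\ne0$. The map $\mathrm{Round}_\eta$ changes the residual by at most $\eta\|g\|$. If $(x,\bar x)$ is independent of $u$ and $\|G_\lambda(x)-G_\lambda(\bar x)\|_{\mathbb E}\le\zeta\|g\|$, then*
$$\mathbb P[\mathrm{Round}_\eta(x)\ne\mathrm{Round}_\eta(\bar x)]\le d(1+L/\lambda)\zeta/\eta .$$

*Proof.* Rounding moves a point by at most $h\sqrt d$, so the first claim follows from Eq. (2). For reals $a,a'$, we have $\mathbb P[\lfloor a+u\rfloor\ne\lfloor a'+u\rfloor]\le|a-a'|$. By a union bound over coordinates, the probability in question is at most $\sqrt d\,\mathbb E\|x-\bar x\|/h\le\sqrt d\,\zeta\|g\|/(\lambda h)$. ∎

The next lemma is the seed-reuse argument of Saks & Zhou (1999).

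**Lemma 3.** *Suppose that $\mathbb P[\mathcal C(y,g;\omega,\sigma)\ne\bar{\mathcal C}(y,g;\sigma)]\le\gamma_0$ for every fixed query. Consider a procedure that makes $N$ adaptive calls to $\mathcal C$, with a common $\omega$ and independent new outer seeds, and that uses $\omega$ nowhere else. With probability at least $1-N\gamma_0$, its run equals the run in which $\bar{\mathcal C}$ replaces $\mathcal C$.*

*Proof.* In the run with $\bar{\mathcal C}$, the $k$-th query is independent of $(\omega,\sigma_k)$. The two maps therefore disagree on it with probability at most $\gamma_0$. If they agree on all $N$ of these queries, the two runs coincide by induction. ∎

Lee et al. (2017) also simulate independent sampling from a random partition. We need the following form.

**Lemma 4.** *Under Assumption 4, the indices produced by the implementation in Section 5 are independent and uniform in $[n]$. The first $m$ of them are held by the first $\min\{m,n\}$ nodes in the breadth-first order.*

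*Proof.* Let $t=(t_1,t_2,\dots)$ be the labels. Extend their assignment to a bijection $\phi$ from $[n]$ to the nodes that depends only on $t$. Given $t$, the permutation $\pi\circ\phi$ is uniform, so it is independent of $t$. The indices $(\pi\circ\phi)(t_a)$ are therefore i.i.d. uniform. The second claim holds by construction. ∎

## B Proof of Theorem 1

Write $G=G_\lambda$ and identify each point $x$ with $G(x)$. Describe a query $(y,g)$ by its *position* $p=G(y)$ and its *target* $t=p-g$. The residual of an output is then the output minus $t$.

In these coordinates, Lemma 1 gives $\|\xi_S(p,p')\|_{\mathbb E}\le\eta\|p-p'\|$. The map $\mathcal A_k:=\mathrm{Refine}_k$ becomes
$$p'=\mathcal A_{k-1}(p,t),\qquad t'=t-\xi_S(p',p),\qquad\mathcal A_k(p,t)=\mathcal A_{k-1}(p',t'),$$
where the two calls and $S$ use independent randomness.

Let $\bar{\mathcal A}_k$ be the same recursion, with the same batches, started from the exact solver $\bar{\mathcal A}_0(p,t)=t$. It does not depend on $\omega$. Put $E_k(p,t):=\bar{\mathcal A}_k(p,t)-t$. We prove three claims by induction on $k\le q$, for all fixed inputs:

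- **(a)** $\|E_k(p,t)\|_{\mathbb E}\le2\eta\|p-t\|$.
- **(b)** $\|E_k(p,t)-E_k(\tilde p,\tilde t)\|_{\mathbb E}\le4k\eta\max\{\|p-\tilde p\|,\|t-\tilde t\|\}$.
- **(c)** $\|\mathcal A_k(p,t)-\bar{\mathcal A}_k(p,t)\|_{\mathbb E}\le\theta(3\theta)^k\|p-t\|$.

For $k=0$, claims (a) and (b) hold because $E_0=0$, and (c) is Definition 1. Let $k\ge1$, and let $\bar p',\bar t'$ be the intermediate values of $\bar{\mathcal A}_k$. Then
$$E_k(p,t)=(\bar t'-t)+E_{k-1}(\bar p',\bar t'). \tag{3}$$
Write $s:=\|p-t\|$ and $\kappa:=4(k-1)\eta$. Our hypotheses give $\kappa\le1$ and $\eta\le1/16$.

**Proof of (a).** By induction, $\|\bar p'-t\|_{\mathbb E}\le2\eta s$. Hence $\|\bar t'-t\|_{\mathbb E}\le\eta(1+2\eta)s$, and
$$\|\bar p'-\bar t'\|_{\mathbb E}\le4\eta s. \tag{4}$$
Eq. (3) now gives $\|E_k(p,t)\|_{\mathbb E}\le\eta(1+2\eta)s+8\eta^2s\le2\eta s$.

**Proof of (b).** Let $M$ be the maximum in (b), and let $\Delta$ denote the difference between the two runs. By induction, $\|\Delta(\bar p'-t)\|_{\mathbb E}\le\kappa M$, so $\|\Delta\bar p'\|_{\mathbb E}\le2M$. The identity in Lemma 1 gives
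$$\|\Delta(\bar t'-t)\|_{\mathbb E}\le\eta(\|\Delta\bar p'\|_{\mathbb E}+\|\Delta p\|)\le3\eta M .$$
Moreover,
$$\max\{\|\Delta\bar p'\|,\|\Delta\bar t'\|\}\le\|\Delta t\|+\|\Delta(\bar p'-t)\|+\|\Delta(\bar t'-t)\| .$$
Applying the induction hypothesis to the second call in Eq. (3), we obtain
$$\|\Delta E_k\|_{\mathbb E}\le\big(3\eta+\kappa(1+\kappa+3\eta)\big)M\le(\kappa+4\eta)M .$$
The last step uses $\kappa(\kappa+3\eta)\le16q^2\eta^2\le\eta$.

**Proof of (c).** Let $\zeta:=\theta(3\theta)^{k-1}\le\theta$. By induction, $\|p'-\bar p'\|_{\mathbb E}\le\zeta s$. We have $t'-\bar t'=-\xi_S(p',\bar p')$, and $S$ is independent of $(p',\bar p')$. Therefore
$$\|t'-\bar t'\|_{\mathbb E}\le\eta\zeta s .$$
Together with Eq. (4), this gives $\|p'-t'\|_{\mathbb E}\le(4\eta+2\zeta)s$. Now decompose $\mathcal A_k(p,t)-\bar{\mathcal A}_k(p,t)$ as
$$\big[\mathcal A_{k-1}(p',t')-\bar{\mathcal A}_{k-1}(p',t')\big]+\big[t'-\bar t'\big]+\big[E_{k-1}(p',t')-E_{k-1}(\bar p',\bar t')\big].$$
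The randomness of the second call is independent of $(p',t',\bar p',\bar t')$. By (c) and (b) at depth $k-1$, the three brackets have $\|\cdot\|_{\mathbb E}$-norms at most $\zeta(4\eta+2\zeta)s$, $\eta\zeta s$ and $2\kappa\zeta s$. Their sum is at most $(2\theta+8q\eta)\zeta s\le3\theta\zeta s$, which proves (c).

Finally, let $\bar{\mathcal C}$ apply $\mathrm{Round}_\eta$ to the point returned by $\bar{\mathcal A}_q$. By (a) and Lemma 2, it is a $(\lambda,3\eta)$-solver. By (c) and Lemma 2, it differs from $\mathcal C$ with at most the stated probability. ∎

## C Proof of Theorem 2

### C.1 Useful Lemmas

**Lemma 5.** *If $\theta\le1/3$, $\lambda\ge5\delta/\theta$ and $2^J\ge2(1+L/\lambda)/\theta$, then Algorithm 2 is a $(\lambda,\theta)$-solver.*

*Proof.* Write $G=G_\lambda$ and $\alpha:=\delta/\lambda\le1/15$. Let $x_k^\star$ solve the query $(x_k,g_k)$ exactly, so that $G(x_k^\star)=G(x_k)-g_k$. Put $e_k:=\|x_k-x_k^\star\|_{\mathbb E}$. Then $e_0\le\|g\|/\lambda$.

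The local map $G_{\lambda,i}(\cdot)-G_{\lambda,i}(x_k)+g_k$ vanishes at $\tilde x$ and equals $\xi_i(x_k^\star,x_k)$ at $x_k^\star$. The index $i$ is independent of $(x_k,x_k^\star)$. Lemma 1 and Eq. (2) thus give $\|\tilde x-x_k^\star\|_{\mathbb E}\le\alpha e_k$. Hence
$$\|x_{k+1}-x_k^\star\|_{\mathbb E}\le\Big(\alpha+\frac{1+\alpha}8\Big)e_k\le\frac{e_k}4,\qquad\|x_{k+1}-x_k\|_{\mathbb E}\le\frac54e_k .$$
Next, $G(x_{k+1}^\star)-G(x_k^\star)=-\xi_{i'}(x_{k+1},x_k)$, whose $\|\cdot\|_{\mathbb E}$-norm is at most $\frac54\delta e_k$. It follows that $e_{k+1}\le(\frac14+\frac54\alpha)e_k\le e_k/2$. The final residual is $G(x_J)-G(x_0^\star)$, and
$$\|G(x_J)-G(x_0^\star)\|_{\mathbb E}\le(L+\lambda)e_J+\frac54\delta\sum_{k<J}e_k\le\Big(\frac{1+L/\lambda}{2^J}+\frac52\alpha\Big)\|g\|\le\theta\|g\| .\qquad∎$$

**Lemma 6.** *Let $K\ge4$, $0<\eta\le1/(60K)$ and $N\ge1+2\sqrt K\ln(1/\eta)$. Run Algorithm 3 with a $(K\lambda,\eta)$-solver that receives an entirely new seed in every call. Use either batches of size at least $\beta(\lambda)/\eta^2$ or exact gradients. The result is a $(\lambda,300K^2\eta)$-solver.*

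*Proof.* Let $F$ be the $\lambda$-strongly convex function with $\nabla F=\operatorname{res}_\lambda(\cdot;y,g)$. The case $g=0$ is trivial. After rescaling and translating, we may assume that $\lambda=\|g\|=1$ and that $F$ has minimum value $0$ at the origin.

Put $c:=K-1$ and $\tau:=K^{-1/2}$. The Moreau envelope $\hat F(z):=\min_x\{F(x)+\frac c2\|x-z\|^2\}$ is $c$-smooth and $\hat\mu$-strongly convex, where $\hat\mu:=c\tau^2\in[\frac12,1]$. Its gradient step $z^+:=z-\nabla\hat F(z)/c$ is the proximal point of $z$.

*The exact step.* We use the standard potential for Nesterov's method (see Bansal & Gupta, 2019):
$$\Phi(x,x_-):=2\hat F(x)+\hat\mu\|v\|^2,\qquad v:=x_-+(x-x_-)/\tau .$$
For $z=(x+\tau v)/(1+\tau)$, which is the extrapolation in Algorithm 3, it satisfies
$$\Phi(z^+,x)\le(1-\tau)\Phi(x,x_-). \tag{5}$$
To verify this, let $w=\nabla\hat F(z)$. The new value of $v$ is $v^+=(1-\tau)v+\tau z-\tau w/\hat\mu$. Smoothness and strong convexity give
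$$2\hat F(z^+)\le2(1-\tau)\hat F(x)+2\langle w,z-(1-\tau)x\rangle-\tau\hat\mu\|z\|^2-\|w\|^2/c,$$
and convexity of the squared norm gives
$$\hat\mu\|v^+\|^2\le(1-\tau)\hat\mu\|v\|^2+\tau\hat\mu\|z\|^2-2\tau\langle w,(1-\tau)v+\tau z\rangle+\|w\|^2/c .$$
When we add these, the inner products cancel by the choice of $z$. This proves Eq. (5).

Since $\|\nabla\hat F\|^2\le2c\hat F$, the function $(2\hat F)^{1/2}$ is $\sqrt c$-Lipschitz. Hence $\sqrt\Phi$ is $\sqrt{2K}$-Lipschitz in its first argument. Also, $\|x\|$, $\|v\|$ and $\|z\|$ are at most $\sqrt{2\Phi(x,x_-)}$.

*The errors.* Define
$$\phi_k:=\big\|\sqrt{\Phi(x_k,x_{k-1})}\big\|_{\mathbb E},\qquad a_k:=\|\nabla F(x_k)\|_{\mathbb E},\qquad e_k:=\nabla F(x_{k+1})+c(x_{k+1}-z_k).$$
Then $\phi_0\le\sqrt2$ and $a_0=1$. We have $g_k=\nabla F(x_k)+\xi_k+c(x_k-z_k)$, where $\xi_k:=\xi_{S_k}(x_k,y)$ satisfies $\|\xi_k\|_{\mathbb E}\le\eta(a_k+1)$. The residual of the $k$-th call equals $e_k+\xi_k$. Therefore
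$$\|e_k\|_{\mathbb E}\le\eta(a_k+1)+\eta\|g_k\|_{\mathbb E}\le3\eta(1+a_k+K\phi_k).$$
The proximal subproblem is $K$-strongly convex, so $\|x_{k+1}-z_k^+\|\le\|e_k\|/K$. Eq. (5), the Lipschitz property and the definition of $e_k$ yield
$$\phi_{k+1}\le(1-\tau/2)\phi_k+\sqrt2\,\tau\|e_k\|_{\mathbb E},\qquad a_{k+1}\le\|e_k\|_{\mathbb E}+\sqrt2K(\phi_k+\phi_{k+1}).$$
By induction, $\phi_k\le2$, $a_k\le7K$ and $\|e_k\|_{\mathbb E}\le\bar e:=30K\eta\le\frac12$ for all $k$. For $k\ge N-1$, the first recursion then gives $\phi_k\le2\eta+2\sqrt2\,\bar e$. Thus
$$a_N\le(8K+1)\bar e+4\sqrt2K\eta\le300K^2\eta .$$

Line 3 never increases the residual. Indeed, if $\|x_N-y\|>2\|g\|/\lambda$, then by Eq. (2) the residual of $x_N$ has norm larger than $\|g\|$, which is the norm of the residual of $y$. ∎

**Lemma 7.** *With the parameters of Section 5, each $\mathcal B_j$ is a $(\lambda_j,\theta)$-solver.*

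*Proof.* Since $\lambda_j\ge\delta_n\ge\delta/n$, we have $1+L/\lambda_j\le\chi$. Since $K\ge2^{13}$, we have $N\le9\sqrt K\ln K\le K$. Also $q\le K$. Lemma 5 proves the case $j=0$.

Suppose the claim holds for some $j<\ell$. The hypotheses of Theorem 1 then hold for $\mathcal C_j$. Because $K^{q-8}\ge(d\chi)^3$, its disagreement probability is at most
$$\gamma_0:=d\chi K^{4-q}\le K^{-4}\chi^{-2}.$$
If $\mathcal B_{j+1}$ called $\bar{\mathcal C}_j$, it would have accuracy $900K^2\eta$, by Lemma 6 with $3\eta$ in place of $\eta$. By Lemma 3, the actual output differs from that output with probability at most $N\gamma_0$. On this event, line 3 of Algorithm 3 bounds the residual by $3\chi\|g\|$. The accuracy of $\mathcal B_{j+1}$ is therefore at most
$$900K^2\eta+3\chi\sqrt{N\gamma_0}\le900K^{-2}+3K^{-3/2}\le\frac1{3K}=\theta.\qquad∎$$

### C.2 Main Proof

**Correctness.** Exact gradients of $f$ do not depend on $\pi$. The iterates thus depend on $\pi$ only through the indices, which are i.i.d. uniform by Lemma 4. So Lemma 7 applies.

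For a fixed query to $\mathcal C_\ell$, the $P$ calls of $\mathcal B_\ell$ leave a residual of $\|\cdot\|_{\mathbb E}$-norm at most $2^{-P}\|g\|$. Let $\bar{\mathcal C}_\ell$ apply $\mathrm{Round}_{\eta_*}$ to the exact solution of the query. By Lemma 2, the two maps disagree with probability at most $d\chi2^{-P}/\eta_*\le\gamma/(RN_*)$. By Lemma 3, with probability at least $1-\gamma$ the whole run of MPDO equals the run with $\bar{\mathcal C}_\ell$.

The map $\bar{\mathcal C}_\ell$ has accuracy $\eta_*$ for every value of $u$. We may therefore apply Lemma 6 with all rounding variables fixed. Since $G_\mu=\nabla f$, it gives $\|\nabla f(x^{(r+1)})\|\le\frac12\|\nabla f(x^{(r)})\|$. Consequently,
$$\|x^{(R)}-x^\star\|\le2^{-R}\frac L\mu\|x^{(0)}-x^\star\|\le\epsilon\|x^{(0)}-x^\star\| .$$

**Counting operations.** Write $A\lesssim B$ for $A\le2^{\mathcal O(\Lambda^{2/3})}B$, and let $Q:=2^q$. Minimality of $\ell$ gives $\lambda_0<15K^2\delta$. Hence $K^\ell\le K^3n$ and $\ell\le3+\Lambda^{1/3}$. It follows that
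$$K,\quad N,\quad J,\quad Q^\ell,\quad (N/\sqrt K)^\ell,\quad\lambda_0/\delta\quad\lesssim\quad1 .$$

A *level-$j$ operation* is one evaluation of a gradient difference, or one local solve, that uses indices of level $j$. One call of $\mathcal B_\ell$ makes $(NQ)^{\ell-j}$ calls of $\mathcal B_j$. Its number of level-$j$ operations is thus at most
$$(N+2J+1)(NQ)^{\ell-j}\lesssim\sqrt{\lambda_j/\lambda_\ell}.$$
We have $P=\mathcal O(\Lambda_1)$, $N_*=\mathcal O(\Lambda_1\sqrt{\lambda_\ell/\mu})$ and $R=\mathcal O(\Lambda_1\log(1/\epsilon))$. MPDO calls $\mathcal B_\ell$ at most $RN_*P$ times. Its total number $O_j$ of level-$j$ operations therefore satisfies
$$O_j\lesssim\Lambda_1^3\sqrt{\lambda_j/\mu}\,\log(1/\epsilon). \tag{6}$$
The number of exact gradient evaluations obeys the same bound with $j=\ell$.

**Counting indices.** A seed of $\mathcal B_j$ contains at most $(N+2J)b_j$ indices of level $j$. A seed of $\mathcal B_{j+1}$ contains $Q$ seeds of $\mathcal B_j$ and $N$ outer seeds, so it has at most $2Q(N+J)b_j$ indices of level $j$. Each further level multiplies this count only by $Q$, because its $N$ calls share one inner seed.

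Let $m_j$ be the smaller of $n$ and the total number of indices of level at most $j$. Since $b_j$ is nondecreasing in $j$,
$$m_j\lesssim P\max\{1,\beta(\lambda_j)\}.\tag{7}$$
Using $\delta_{am}\ge\delta_m/a$, $\delta_1=\delta$ and $\delta_{\beta(\lambda)}=\lambda$, we obtain
$$\lambda_j\lesssim\min\{\delta,\lambda_j\}\lesssim P\,\delta_{m_j}. \tag{8}$$

**Rounds.** By Lemma 4, a level-$j$ operation involves only the first $m_j$ nodes, which form a subtree of depth $r_o(m_j)$. The root sends two vectors down this subtree and receives one back. This takes $\mathcal O(r_o(m_j))$ rounds and $\mathcal O(m_j)$ transmissions. By Eq. (8) and the choice of $o$,
$$r_o(m_j)\sqrt{\lambda_j/\mu}\lesssim\sqrt P\,\mathcal M .$$
An exact gradient takes $\mathcal O(r_o(n))$ rounds, and $r_o(n)\sqrt{\lambda_\ell/\mu}\le2D+\mathcal M$. Combining these bounds with Eq. (6) and summing over the levels proves the bound on rounds. Broadcasting the output adds at most $D$ rounds.

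**Gradients.** Nesterov's method performs a local solve with $\mathcal O(\sqrt{1+L/\lambda_0})$ gradients. Every other operation costs each node at most two gradients. Eq. (6) and $L+\lambda_0\lesssim L$ give the bound.

**Transmissions.** The function $\beta(\lambda)\sqrt\lambda$ is decreasing and equals $n\sqrt{\delta_n}$ at $\lambda=\delta_n$. Also $\sqrt{\lambda_j}\lesssim\sqrt\delta\le n\sqrt{\delta_n}$. Eq. (7) thus gives $m_j\sqrt{\lambda_j}\lesssim Pn\sqrt{\delta_n}$. For exact gradients, $n\sqrt{\lambda_\ell/\mu}\le2n+n\sqrt{\delta_n/\mu}$. Since $n\sqrt{\delta_n}=\min\{n^{3/4}\sqrt\delta,\sqrt{nL}\}$, Eq. (6) completes the proof. ∎

## D Proof of Corollary 1

We first recall the diameter bound of Chung et al. (1994). A scaled Chebyshev polynomial $p$ of degree $\mathcal O(\log n/\sqrt{1-w_2})$ has $p(1)=1$ and $|p|<1/n$ on $[-1,w_2]$. All entries of $p(W)$ are then positive. Hence $D=\mathcal O(\log n/\sqrt{1-w_2})$.

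Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $W$, and let $\Sigma:=\frac1n\sum_{k\ge2}(1-w_k)^{-2}$. By averaging, some node $o$ satisfies $\sum_{k\ge2}u_k(o)^2(1-w_k)^{-2}\le\Sigma$.

Fix $2\le m\le n/2$ and let $r:=r_o(m)$. With $T_r$ the Chebyshev polynomial of degree $r$, define
$$p(w):=\frac{1-T_r(w)}{r^2(1-w)} .$$
This is a polynomial of degree $r-1$ with $p(1)=1$. The $o$-th column of $p(W)$ therefore sums to one and has fewer than $m$ nonzero entries. By the Cauchy–Schwarz inequality,
$$\frac1m\le\sum_kp(w_k)^2u_k(o)^2\le\frac1n+\frac{4\Sigma}{r^4}.$$
Hence $r_o(m)m^{-1/4}\le(8\Sigma)^{1/4}$.

For $m>n/2$, we have $r_o(m)m^{-1/4}\le D(2/n)^{1/4}=\mathcal O(\Sigma^{1/4}\log n)$, because $\Sigma\ge(1-w_2)^{-2}/n$. The claim follows from $\delta_m\le\delta/\sqrt m$. ∎

## E Proof of Theorem 3

Write $H:=\ln(1/\epsilon)$ and $\nu(m):=\sqrt{\delta_m/\mu}$. As in Arjevani & Shamir (2015), we distribute the links of a tridiagonal quadratic among the functions. To treat every graph, we allow links of different strengths within one chain.

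### E.1 Useful Lemma

A *chain* consists of links $a=1,\dots,k$. Link $a$ has a length $\Delta_a>0$ and a nonempty set of holders $S_a\subseteq[n]$. Put $w_a:=n/|S_a|$. The chain is *admissible* if
$$\sum_a\Delta_a\le H/2\qquad\text{and}\qquad\cosh\Delta_a-1\ge8\mu/\delta_{w_a}\ \text{ for all }a. \tag{9}$$
The second condition holds for $\Delta_a=4/\nu(w_a)$. It also holds for $\Delta_a=\ln(18n)$, since $\delta_{w_a}\ge\mu/n$.

Given a placement, a *route* is a sequence of nodes $v_1,\dots,v_k$ with $\pi(v_a)\in S_a$. Its *cost* is $\sum_{a\ge2}\operatorname{dist}(v_{a-1},v_a)$.

**Lemma 8.** *For any collection of at most $n^2$ admissible chains, there is a quadratic instance with one coordinate per link that satisfies Assumptions 1–3 and has the following property. If a zero-respecting algorithm finds an $\epsilon$-solution in $T$ rounds under a placement $\pi$, then every chain has a route of cost at most $T$ under $\pi$.*

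*Proof.* We construct an instance for one chain and take the direct sum over all chains, which preserves Assumptions 1–3.

Let $c_a:=\tanh(\Delta_a/2)+\tanh(\Delta_{a+1}/2)$, where the second term is read as $1$ for $a=k$. For $x\in\mathbb R^k$, put $u_0:=1$ and $u_a:=x_a/\sqrt{c_a}$. Define
$$\psi_a(x):=\frac{\mu(u_a-u_{a-1})^2}{2\sinh\Delta_a},\qquad f_i(x):=\frac\mu2\|x\|^2+\sum_{a:\,i\in S_a}w_a\psi_a(x).$$

*Assumptions.* Each $f_i$ is $\mu$-strongly convex. We have $\nabla^2\psi_a=b_ab_a^\top$ for a vector $b_a$ supported in $\{a-1,a\}$. By Eq. (9),
$$\|b_a\|^2\le\frac{2\mu}{\sinh\Delta_a\tanh(\Delta_a/2)}=\frac{2\mu}{\cosh\Delta_a-1}\le\frac{\delta_{w_a}}4 .$$
Vectors $b_a$ whose indices have the same parity are orthogonal. Thus
$$\|\nabla^2f_i\|\le\mu+2\max_aw_a\|b_a\|^2\le\mu+L/2\le L .$$
When $a$ ranges over one parity class, every $z$ satisfies
$$\frac1n\sum_i\Big\|\sum_a(w_a\mathbf 1_{i\in S_a}-1)\langle b_a,z\rangle b_a\Big\|^2=\sum_a(w_a-1)\|b_a\|^2\langle b_a,z\rangle^2\le\frac{\delta^2}{16}\|z\|^2 .$$
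The triangle inequality over the two classes gives Assumption 3.

*The minimizer.* We have $f=\frac\mu2\sum_ac_au_a^2+\sum_a\psi_a$. Consider the point with $u_a=\exp(-\Delta_1-\dots-\Delta_a)$. Using $\tanh(\Delta/2)=(\cosh\Delta-1)/\sinh\Delta$, we find
$$\tanh(\Delta_a/2)u_a+\frac{u_a-u_{a-1}}{\sinh\Delta_a}=-u_a,\qquad\tanh(\Delta_{a+1}/2)u_a+\frac{u_a-u_{a+1}}{\sinh\Delta_{a+1}}=u_a .$$
For $a=k$, the term $1$ in $c_k$ takes the place of the second identity. All partial derivatives of $f$ therefore vanish, so this point is the minimizer.

Its last coordinate is at least $e^{-H/2}=\sqrt\epsilon$. Summing the inequalities $\tanh(\Delta_a/2)(u_{a-1}^2+u_a^2)\le u_{a-1}^2-u_a^2$ shows that its squared norm $\sum_ac_au_a^2$ is at most $1$. In the direct sum we thus have $\|x^\star\|\le n$. Since $\sqrt\epsilon>n\epsilon$, an $\epsilon$-solution is nonzero in the last coordinate of every chain.

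*Propagation.* Within a chain, each set $A_v$ is an initial segment of the coordinates. Node $v$ can add coordinate $a$ locally only if $\pi(v)\in S_a$, and only if $a=1$ or $a-1\in A_v$. Otherwise it must receive the coordinate from a neighbor, which takes one round. Tracing the last coordinate backwards in time gives a route of cost at most $T$. ∎

### E.2 Main Proof

Let $h:=\lceil\log_2(2nH\sqrt{\delta/\mu})\rceil$ and $B:=1+\lfloor\log_2n\rfloor$. Then $B\le h$ and $H\ge8\ln(18n)\ge4B$. It suffices to construct an instance that forces $T=\Omega(\mathcal TH/h^2)$.

**Case 1: $\mathcal M\le D\max\{64h,2\nu(n)\}$.** Let $\Delta:=\min\{4/\nu(n),\ln(18n)\}$. For each pair $i\ne j$, take a chain of $k:=\lfloor H/(2\Delta)\rfloor$ links of length $\Delta$, held alternately by $\{i\}$ and $\{j\}$. These chains are admissible.

Under any placement, some pair of functions lies at distance $D$. Since $H\ge8\Delta$, Lemma 8 gives
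$$T\ge D(k-1)\ge\frac{DH}{4\Delta}=\Omega(\mathcal TH/h^2).$$

**Case 2: $\mathcal M>D\max\{64h,2\nu(n)\}$.** For each node $o$, choose $m_o$ with $r_o(m_o)\nu(m_o)\ge\mathcal M$. Then $\nu(m_o)\ge\mathcal M/D>\max\{64h,2\nu(n)\}$, which implies $m_o\le n/2$. The ball
$$U_o:=\{v:\operatorname{dist}(o,v)<r_o(m_o)\}$$
has fewer than $m_o$ nodes.

*Construction.* A *type* is a power of two $s$ with $1\le s\le n$, so there are $B$ types. For each type $s$, take $k_s:=\lfloor H\nu(n/s)/(8B)\rfloor$ links of length $4/\nu(n/s)$. Give each of them an independent uniformly random set of $s$ holders. Give the $a$-th link of type $s$ the *clock value* $a/k_s$. Order all links by clock value, breaking ties in a fixed way. The resulting chain is admissible and has at most $H\sqrt{\delta/\mu}$ links.

Let $s_o$ be the largest type not exceeding $n/(2m_o)$. Then $n/s_o<4m_o$, so $\nu(n/s_o)\ge\nu(m_o)/2$. Consequently,
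$$k_{s_o}\ge\Big\lfloor\frac{H\nu(m_o)}{16B}\Big\rfloor\ge\max\Big\{16h,\ \frac{H\nu(m_o)}{32B}\Big\}. \tag{10}$$

Call the chain *slow* for a placement if, for every node $o$, any $h$ consecutive links of type $s_o$ include one with no holder located in $U_o$. Fix a placement. A link of type $s_o$ has a holder in $U_o$ with probability at most $s_om_o/n\le1/2$. The chain therefore fails to be slow with probability at most
$$nH\sqrt{\delta/\mu}\;2^{-h}\le\frac12 .$$
Now take $n^2$ independent chains. Since $n!\,2^{-n^2}<1$, there is a realization in which every placement has a slow chain. Fix this realization and apply Lemma 8.

*Cost of a route.* Consider any route of a slow chain. Suppose that link $a$ has clock value $t\le1/2$, and let $o:=v_a$. By Eq. (10), the interval $(t,t+h/k_{s_o}]$ lies in $(0,1]$, so it contains the clock values of $h$ consecutive links of type $s_o$. One of them, say link $a'$ with clock value $t'$, has no holder in $U_o$. Using Eq. (10) again,
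$$\operatorname{dist}(v_a,v_{a'})\ge r_o(m_o)\ge\frac{\mathcal M}{\nu(m_o)}\ge\frac{\mathcal MH}{32Bk_{s_o}}\ge\frac{\mathcal MH}{32Bh}(t'-t).$$
The first link has clock value at most $1/16$. Start there and repeat this step until the clock value exceeds $1/2$. By the triangle inequality, the route costs at least $\mathcal MH/(128Bh)$. In this case $\mathcal T\le2\mathcal M$, so Lemma 8 gives $T=\Omega(\mathcal TH/h^2)$.

In both cases there are at most $n^2$ chains, each with at most $H\sqrt{\delta/\mu}$ links. This gives the stated dimension and completes the proof. ∎
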